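# A Short Proof of Asymptotic Normality for Integrated Rank-Weighted Depth

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A depth measure describes how central a point is within a multivariate distribution. One way to build such a measure is to project the distribution onto a line, compute a univariate depth and average over all directions. Cuevas and Fraiman [3] did this with univariate simplicial depth and suggested Tukey depth as an alternative. Ramsay, Durocher and Leblanc [7] named and studied the resulting measure.

**Definition 1** (Ramsay, Durocher and Leblanc, 2019, [7])**.**
Let $X\sim F$ be a random vector in $\mathbb{R}^d$, let $F_u$ be the distribution function of $X\cdot u$ and let $\nu$ be the uniform probability measure on $S^{d-1}$. The *integrated rank-weighted depth* (IRW depth) of $y\in\mathbb{R}^d$ is

$$D_{IRW}(y;F)=2\int_{S^{d-1}}\min\big(F_u(y\cdot u),\,1-F_u(y\cdot u-)\big)\,d\nu(u).$$

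The sample depth is $D_{IRW}(y;F_n)$, where $F_n$ is the empirical distribution of independent copies $X_1,\dots,X_n$ of $X$. Its consistency follows from the work of Nagy et al. [6], and Clémençon et al. [2] give concentration bounds for it and for an affine invariant version. The main theorem of [7], Theorem 3 there, states that the sample depth is asymptotically normal when $F$ is continuous and the directions with $F_u(y\cdot u)=1/2$ form a null set. The difficulty is that the sample and the population may attain the minimum in Definition 1 on opposite sides of $y$.

We give a short proof of this theorem, with the same limiting variance and with continuity of $F$ weakened to $\Pr(X=y)=0$. The proof never estimates how often the sample picks the wrong side. The error in the natural linear approximation has a fixed sign, so its mean absolute value is exactly the size of the bias of the sample depth. That bias is controlled by the inequality $(\mathrm{E}|Z|)^2\le \mathrm{E}Z^2$.

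Section 2 states the theorem, shows that the null set condition is necessary for a centred normal limit when $y$ is not an atom, and compares the argument with earlier ones. Section 3 is a brief discussion. The proofs are in Appendix A and use no result from [7].

## 2. Asymptotic Normality of the Sample Depth

Fix $y\in\mathbb{R}^d$ and, as in [7], divide the sphere into

$$A_1=\{u: F_u(y\cdot u)<1/2\},\qquad A_2=\{u: F_u(y\cdot u)>1/2\},\qquad A_3=\{u: F_u(y\cdot u)=1/2\}.$$

Write $I_1(x,u)=\mathbb{1}(x\cdot u\le y\cdot u)$ and $I_2(x,u)=\mathbb{1}(x\cdot u\ge y\cdot u)$.

**Theorem 1.**
Suppose that $\Pr(X=y)=0$, as is the case when $F$ is continuous, and that $\nu(A_3)=0$. Then, as $n\to\infty$,

$$\sqrt n\,\big(D_{IRW}(y;F_n)-D_{IRW}(y;F)\big)\xrightarrow{\mathrm d}\mathcal N(0,\sigma^2(y)),$$

where

$$\sigma^2(y)=4\sum_{j=1}^2\sum_{k=1}^2\int_{A_j}\int_{A_k}\mathrm{Cov}\big(I_j(X,u),I_k(X,v)\big)\,d\nu(v)\,d\nu(u).\tag{1}$$

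The two mixed terms in (1) are equal, and $d\nu=du/V_d$ in the notation of [7]. Thus (1) is the three-term variance given there. A normal law with variance zero is understood as a point mass.

### 2.1. The condition on $A_3$

Ramsay et al. [7] observe that directions in $A_3$ cause the depth to be underestimated, and they illustrate this by simulation. The bias calculation that proves Theorem 1 also gives the size of this effect.

**Proposition 1.**
Suppose that $\Pr(X=y)=0$. Then

$$\sqrt n\,\big(\mathrm{E}D_{IRW}(y;F_n)-D_{IRW}(y;F)\big)\to-\sqrt{2/\pi}\;\nu(A_3).$$

Moreover, $\sqrt n\,(D_{IRW}(y;F_n)-D_{IRW}(y;F))$ has a centred normal limit if and only if $\nu(A_3)=0$.

Proposition 1 is not needed for the proof of Theorem 1.

### 2.2. Comparison to other proofs

We take from [7] the linear approximation $L_n$, defined in (3) below, which uses in each direction the side of $y$ that is lighter under $F$. The new part is the treatment of the remainder. In [7] it is written as two integrals, $B_{n1}$ and $B_{n2}$, over the directions where the sample and the population disagree. The directions are then divided using two shrinking thresholds, and the pieces are estimated with Hoeffding's inequality and a tail bound from the theory of Bernstein polynomials. The single display (4) replaces all of these steps.

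It also avoids an error in that argument. Display (6) of [7] asserts that $\mathrm{E}|B_{n1}|=o(n^{-k})$ for every $k>0$. The substitution $u\mapsto-u$ shows that $B_{n1}=B_{n2}$ almost surely, so the bias of the sample depth would also be $o(n^{-k})$ for every $k$. The following example satisfies the hypotheses of the theorem and has a bias of order $1/n$.

**Example 1: The Half-Disc**

Let $F$ be uniform on the upper half of the unit disc and let $y=0$. If $u$ makes an angle $\phi\in[0,\pi]$ with the positive vertical axis, then $F_u(0)=\phi/\pi$. Hence $F_u(0)$ is uniform on $[0,1]$ under $\nu$, so that $\nu(A_3)=0$ and $D_{IRW}(0;F)=1/2$. The number of observations with $X_i\cdot u\le0$ is binomial, and $\int_0^1\binom nk t^k(1-t)^{n-k}\,dt=1/(n+1)$. For odd $n$, this gives

$$\mathrm{E}D_{IRW}(0;F_n)=\frac{2}{n+1}\sum_{k=0}^n\frac{\min(k,n-k)}{n}=\frac12-\frac1{2n}.$$

Another route to Theorem 1 is the functional delta method. By (2) below, the sample depth is one minus the $L^1$ norm of an average of random functions. One can therefore combine a central limit theorem in a function space, the directional Hadamard differentiability of the $L^1$ norm and the delta method of Shapiro [9]. Bastian et al. [1, Section 5.1] carry out these steps for the $L^1$ distance between regression curves. Our proof needs none of the three. Apart from the second moment inequality, it uses only Fubini's theorem, bounded convergence, the univariate central limit theorem and Slutsky's lemma.

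The ingredients have precedents. Bounding an empirical minimum by its value at the population minimizer is the usual way to show that it is biased downward, see Mak et al. [5]. The first order equivalence of these two quantities in stochastic programming is treated by Shapiro [9]. Using a sign to pass from convergence of means to convergence in $L^1$ is in the spirit of Scheffé's lemma [8]. Jiao et al. [4] bound the bias of a plug-in $L^1$ distance between discrete distributions one coordinate at a time, as we do one direction at a time. We have not seen these ideas combined to prove Theorem 1.

## 3. Discussion

The sample depth lies below an unbiased sample mean, so its asymptotic normality reduces to showing that its bias is $o(n^{-1/2})$. The bias is an integral of expectations, each of which involves a single direction. For this reason the dependence between directions enters only through the variance (1). Bounded convergence then handles the directions where $F_u(y\cdot u)$ is close to $1/2$, with no assumption on how many there are. The argument concerns a fixed query point and does not address weak convergence of the sample depth as a process in $y$.

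## Appendix A Proofs

Write $D=D_{IRW}(y;F)$ and $D_n=D_{IRW}(y;F_n)$. Let

$$p(u)=\Pr(X\cdot u\le y\cdot u),\qquad q(u)=\Pr(X\cdot u\ge y\cdot u),\qquad m=p-q,$$

and let $p_n$, $q_n$ and $m_n$ be the same quantities under $F_n$. Thus $D=2\int\min(p,q)\,d\nu$ and $D_n=2\int\min(p_n,q_n)\,d\nu$. All integrands below are bounded and jointly measurable, so Fubini's theorem applies throughout.

*Proof.* **Theorem 1**

We first dispose of ties. For $x\neq y$ the set $\{u:x\cdot u=y\cdot u\}$ is $\nu$-null. Since $\Pr(X=y)=0$, it follows that $p+q=1$ almost everywhere and, almost surely, that $p_n+q_n=1$ almost everywhere. Hence $A_1$, $A_2$ and $A_3$ agree with $\{m<0\}$, $\{m>0\}$ and $\{m=0\}$ up to null sets. The identity $2\min(a,b)=a+b-|a-b|$ gives, almost surely,

$$D=1-\int|m|\,d\nu,\qquad D_n=1-\int|m_n|\,d\nu.\tag{2}$$

Put $h(x)=2\int_{A_1}I_1(x,u)\,d\nu(u)+2\int_{A_2}I_2(x,u)\,d\nu(u)$ and

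$$L_n=\frac1n\sum_{i=1}^nh(X_i)=2\int_{A_1}p_n\,d\nu+2\int_{A_2}q_n\,d\nu.\tag{3}$$

Since $\nu(A_3)=0$ and both $p_n$ and $q_n$ are at least $\min(p_n,q_n)$, we have $L_n\ge D_n$. Since $\min(p,q)$ equals $p$ almost everywhere on $A_1$ and $q$ almost everywhere on $A_2$, we also have $\mathrm{E}L_n=D$.

For each $u$, the variable $m_n(u)$ is an average of $n$ independent variables with mean $m(u)$ and values in $[-1,1]$. Thus $(\mathrm{E}|m_n|)^2\le\mathrm{E}m_n^2\le m^2+1/n$, and so

$$\begin{aligned}\sqrt n\,\mathrm{E}|L_n-D_n|=\sqrt n\,(D-\mathrm{E}D_n)&=\int\sqrt n\,\big(\mathrm{E}|m_n|-|m|\big)\,d\nu\\&\le\int\Big(\sqrt{nm^2+1}-\sqrt{nm^2}\Big)\,d\nu\;\longrightarrow\;0.\end{aligned}\tag{4}$$

The limit holds by bounded convergence, because the last integrand lies in $[0,1]$ and tends to $0$ wherever $m\ne0$, which is almost everywhere.

By (4) and Markov's inequality, $\sqrt n(D_n-D)=\sqrt n(L_n-D)+o_p(1)$. The variables $h(X_i)$ are independent, identically distributed and bounded, with mean $D$. The central limit theorem and Slutsky's lemma give the limit $\mathcal N(0,\mathrm{Var}\,h(X))$. Finally, the variance of an integral is the double integral of the covariances, so $\mathrm{Var}\,h(X)$ equals (1). □

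*Proof.* **Proposition 1**

Neither (2) nor the bound on $\mathrm{E}m_n^2$ used the condition on $A_3$. Hence $\sqrt n(D-\mathrm{E}D_n)=\int b_n\,d\nu$, where $b_n=\sqrt n(\mathrm{E}|m_n|-|m|)$ satisfies

$$0\le b_n\le\sqrt{nm^2+1}-\sqrt{nm^2}\le1.$$

In particular, $b_n\to0$ almost everywhere outside $A_3$. For almost every $u\in A_3$ we have $p(u)=q(u)=1/2$, so $nm_n(u)$ is a sum of $n$ independent fair signs. Then $\sqrt n\,m_n(u)$ has second moment $1$ and converges in distribution to $Z\sim\mathcal N(0,1)$. By uniform integrability, $b_n(u)\to\mathrm{E}|Z|=\sqrt{2/\pi}$. Bounded convergence proves the first claim.

By (2) and the Cauchy–Schwarz inequality,

$$n\,\mathrm{E}(D_n-D)^2\le n\int\mathrm{E}(m_n-m)^2\,d\nu\le1.$$

The sequence $\sqrt n(D_n-D)$ is therefore uniformly integrable, and any limit in distribution has mean $-\sqrt{2/\pi}\,\nu(A_3)$. A centred limit forces $\nu(A_3)=0$. The converse is Theorem 1. □
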